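\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Etr}{E_{\rm train}}
\newcommand{\Ete}{E_{\rm test}}
\newcommand{\uint}{\vec u_{\rm int}}
\newcommand{\uopt}{\vec u_{\rm opt}}
\newcommand{\wstar}{\vec w^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\Sigma}}
\newcommand{\tn}[1]{\|#1\|_{\Sigma}}

\title{The Fourth Quadrant in the Test Norm:\\
A Short Proof of the Exact Train--Test Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

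\begin{document}
\maketitle

\begin{abstract}
A predictor may have to miss its training labels badly in order to predict new
labels well. Ranade and Sahai established this in a single-spike regression
model by finding the exact Pareto frontier between training error and test
error over the span of the training data. We give a shorter proof of their
theorem, with all of its constants. The proof rests on one observation: in the
inner product defined by the test covariance, a span predictor's mean training
prediction is its coefficient along the minimum-norm interpolator. A budget on
training error therefore confines the predictor to a half-space, and the best
point of that half-space is a rescaled interpolator that meets the budget
exactly. No symmetrization lemma, comparison of branches, or completion of
squares is needed. The same argument covers every design whose nuisance Gram
matrix has equal positive row sums.
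\end{abstract}

\section{Introduction}

How much test error can be saved by tolerating a given amount of training
error? Ranade and Sahai \cite{RS} answer this question exactly in a stylized
model. Their $n$ training points share one informative coordinate of amplitude
$\sqrt\gamma$ and have mutually orthogonal nuisance parts in $d$ further
dimensions. Their main theorem \cite[Theorem~3.2]{RS} lists all the undominated
pairs of training and test errors that linear combinations of the training
points can achieve. When $d/\gamma^2\ll n\ll d/\gamma$, the test error can
vanish, but only if the training error diverges. They name this
\emph{benign misfitting}, or the \emph{fourth quadrant} of the train--test
plane.

The original proof, which is the only earlier one we know of, is an elementary
calculation. It expands both errors in the coefficients of the predictor,
reduces to equal coefficients, and then analyzes a curve with two branches.
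This note replaces that calculation with a distance bound. Excess test error is
the squared distance to the best span predictor, and a predictor with small
training error cannot be close to it. One chain of inequalities,
\eqref{eq:chain} below, gives the sharp bound for all span predictors at once.

Section~\ref{sec:one} explains the shape of the answer when $n=1$.
Section~\ref{sec:many} contains the complete proof, which can be read on its
own, and deduces the necessity of misfitting. Section~\ref{sec:discussion}
compares the two proofs, and Section~\ref{sec:related} discusses earlier work.
Appendix~\ref{app:ambient} gives a short proof of the extension in \cite{RS} to
linear predictors outside the span. We do not revisit that paper's separate
results on stochastic gradient descent and adversarial sensitivity.

\section{A one-sample picture}
\label{sec:one}

With one training point, the span is a line. Measure length so that test error
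is the squared distance to the true coefficient vector, and drop a
perpendicular from that vector to the line. Its foot is the best span
predictor. By Pythagoras, any other point of the line pays its squared distance
to the foot as excess test error.

Training error, meanwhile, is proportional to the squared distance to a second
point of the line, the interpolator. A predictor that has traveled a fraction
$\lambda$ of the way from the interpolator to the foot has thus incurred a
fraction $\lambda^2$ of the final training error. It retains a fraction
$(1-\lambda)^2$ of the initial excess test error. This is already the curve
\eqref{eq:endpoint-form} below.

With more samples, a predictor can also move sideways. Why does that never help?
As we show next, a move within the span perpendicular to the interpolator
leaves the mean training prediction unchanged.

\section{The frontier with many training samples}
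\label{sec:many}

\subsection{Setup}

Fix $\gamma>1$ and $1\le n\le d$. Let $\vec v_1,\ldots,\vec v_n\in\R^d$ be
mutually orthogonal with $\|\vec v_i\|_2^2=d$. The training inputs and the test
input are
\[
  \vec x_i=\begin{bmatrix}\sqrt\gamma\\ \vec v_i\end{bmatrix}\in\R^{d+1},
  \qquad
  \vec x_{\rm test}\sim\mathcal N(\vec0,\bm\Sigma),
  \qquad
  \bm\Sigma=\diag(\gamma,1,\ldots,1).
\]
The label of an input $\vec x$ is $\vec x^\top\wstar$, where
$\wstar=(1/\sqrt\gamma,0,\ldots,0)^\top$, so each training label equals $1$.
A \emph{span predictor} is an element of
$S:=\operatorname{span}\{\vec x_1,\ldots,\vec x_n\}$.

Write $\ip{\vec a}{\vec b}:=\vec a^\top\bm\Sigma\vec b$ for the \emph{test
inner product} and $\tn{\cdot}$ for its norm. Note that $\tn{\wstar}=1$. The
two errors of a predictor $\vec u$ are
\[
  \Etr(\vec u):=\frac1n\sum_{i=1}^n(\vec u^\top\vec x_i-1)^2,
  \qquad
  \Ete(\vec u):=\E\bigl[((\vec u-\wstar)^\top\vec x_{\rm test})^2\bigr]
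  =\tn{\vec u-\wstar}^2 .
\]
A span predictor is \emph{dominated} if another one lowers one of its errors
without raising the other. The \emph{Pareto frontier} consists of the pairs
$(\Etr,\Ete)$ of the undominated span predictors.

\subsection{Exact Pareto frontier}

\begin{theorem}[Exact Pareto frontier {\cite[Theorem~3.2]{RS}}]
\label{thm:frontier}
Let
\[
  t^\star=\frac{(\gamma-1)^2d^2}{(d+\gamma^2n)^2},
  \qquad
  g_{\min}=\frac{d}{d+\gamma^2n},
  \qquad
  g_{\rm int}=\frac{d(d+n)}{(d+\gamma n)^2}.
\]
The Pareto frontier is $\{(t,g_+(t)):0\le t\le t^\star\}$, where
\begin{align}
  g_+(t)
  &=g_{\min}+(g_{\rm int}-g_{\min})\Bigl(1-\sqrt{t/t^\star}\Bigr)^2
  \label{eq:endpoint-form}\\
  &=\frac{(d-\gamma n\sqrt t)^2+nd\,(1+\sqrt t)^2}{(d+\gamma n)^2}.
  \label{eq:expanded-form}
\end{align}
This curve decreases strictly from $(0,g_{\rm int})$, attained by the
minimum-norm interpolator, to $(t^\star,g_{\min})$, attained by the
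test-optimal span predictor.
\end{theorem}

\begin{proof}
Let $\vec z:=\vec x_1+\cdots+\vec x_n$. For every $i$,
\begin{equation}\label{eq:three}
  \vec x_i^\top\vec z=d+\gamma n,
  \qquad
  \ip{\vec x_i}{\vec z}=d+\gamma^2n,
  \qquad
  \ip{\vec x_i}{\wstar}=\gamma .
\end{equation}

\emph{The endpoints.} Define
\[
  \uint:=\frac{\vec z}{d+\gamma n},
  \qquad
  \vec u_t:=(1+\sqrt t)\,\uint,
  \qquad
  \uopt:=\frac{\gamma\,\vec z}{d+\gamma^2n}.
\]
By the first identity in \eqref{eq:three}, $\uint$ fits every label, and so
$\Etr(\vec u_t)=t$. Any other interpolator differs from $\uint\in S$ by a
vector Euclidean-orthogonal to $S$, so $\uint$ has minimum norm. By the other
two identities, $\ip{\vec x_i}{\wstar-\uopt}=0$ for every $i$. Pythagoras gives
\begin{equation}\label{eq:pythagoras}
  \Ete(\vec u)=\Ete(\uopt)+\tn{\uopt-\vec u}^2
  \qquad(\vec u\in S),
\end{equation}
so $\uopt$ is test-optimal. Also $\uopt=\vec u_{t^\star}$, because
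$\frac{\gamma(d+\gamma n)}{d+\gamma^2n}
=1+\frac{(\gamma-1)d}{d+\gamma^2n}$ and $\gamma>1$.

\emph{Optimality.} Let $m(\vec a):=\vec a^\top\vec z/n$ be the mean training
prediction of $\vec a$. By \eqref{eq:three}, the linear functionals $m$ and
$\ip{\cdot}{\uint}$ each take a single nonzero value on
$\vec x_1,\ldots,\vec x_n$. They are therefore proportional on $S$, and
$m(\uint)=1$ fixes the ratio:
\begin{equation}\label{eq:key}
  \ip{\vec a}{\uint}=m(\vec a)\,\tn{\uint}^2
  \qquad(\vec a\in S).
\end{equation}
Suppose that $\vec u\in S$ and $\Etr(\vec u)\le t\le t^\star$. The mean
residual is at most the root-mean-square residual, so $m(\vec u)\le1+\sqrt t$.
Cauchy--Schwarz applied to \eqref{eq:key} now gives
\begin{equation}\label{eq:chain}
  \boxed{\;
  \tn{\uopt-\vec u}
  \;\ge\; m(\uopt-\vec u)\,\tn{\uint}
  \;\ge\; \bigl(\sqrt{t^\star}-\sqrt t\bigr)\tn{\uint}
  \;=\; \tn{\uopt-\vec u_t}.
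  \;}
\end{equation}
Equality throughout requires $\vec u$ to be a multiple of $\uint$ with
$m(\vec u)=1+\sqrt t$, that is, $\vec u=\vec u_t$. By \eqref{eq:pythagoras},
for $0\le t\le t^\star$ the predictor $\vec u_t$ is thus the unique minimizer
of $\Ete$ over $S$ subject to $\Etr\le t$, and so it is undominated. Any other
span predictor, with training error $t$ say, is dominated by
$\vec u_{\min\{t,t^\star\}}$. Hence the frontier is
$\{(t,\Ete(\vec u_t)):0\le t\le t^\star\}$, and it decreases strictly because
none of its points dominates another.

\emph{The constants.} The vector $\vec z$ has first coordinate $n\sqrt\gamma$,
and its other coordinates have squared length $nd$. Reading
$\tn{\vec u_t-\wstar}^2$ off these coordinates gives \eqref{eq:expanded-form},
whose value at $t=0$ is $g_{\rm int}$. Next,
$\Ete(\uopt)=\ip{\wstar-\uopt}{\wstar}=1-\gamma^2n/(d+\gamma^2n)=g_{\min}$.
Finally, $\uopt-\vec u_t=(1-\sqrt{t/t^\star})(\uopt-\uint)$, so
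\eqref{eq:pythagoras} at $\vec u_t$ and at $\uint$ gives
\eqref{eq:endpoint-form}.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
  \filldraw[fill=blue!10,draw=blue!60!black] (0,0) ellipse (2 and 1.1);
  \filldraw[fill=orange!14,draw=orange!70!black] (3.9,0) circle (1.9);
  \draw[black!50] (-2.8,0) -- (6.5,0);
  \draw[dashed,thick] (2,-2) -- (2,2) node[above] {$m=1+\sqrt t$};
  \fill (0,0) circle (1.8pt) node[above] {$\uint$};
  \fill (2,0) circle (1.8pt) node[above right] {$\vec u_t$};
  \fill (3.9,0) circle (1.8pt) node[above] {$\uopt$};
  \node at (0,-0.55) {$\Etr\le t$};
  \node at (3.9,-0.8) {$\Ete\le g_+(t)$};
\end{tikzpicture}
\caption{The training span, drawn in the test inner product. The predictors
with training error at most $t$ lie to the left of the dashed hyperplane. By
\eqref{eq:key} that hyperplane is perpendicular to $\uint$, so it is tangent at
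$\vec u_t$ to a ball centered at $\uopt$.}
\label{fig:tangent}
\end{figure}

\paragraph{Reading the proof.}
Figure~\ref{fig:tangent} shows the argument. The proof discards everything
about the $n$ training residuals except their mean. This enlarges the set
$\{\Etr\le t\}$ to a half-space, whose closest point to $\uopt$ is $\vec u_t$.
The residuals of $\vec u_t$ are all equal, so it belongs to the original set,
and nothing was lost.

\subsection{The necessity of misfitting}

The mean training prediction also explains the fourth quadrant directly.
Following \cite{RS}, write $\rho:=\gamma n/d$ and $R:=\gamma^2n/d$, so that
$g_{\min}=1/(1+R)$.

\begin{corollary}[Fourth-quadrant necessity {\cite[Corollary~3.3]{RS}}]
\label{cor:necessity}
Every span predictor with $\Ete(\vec u)\le\varepsilon$ satisfies
\begin{equation}\label{eq:necessity}
  \Etr(\vec u)\ge
  \frac{\max\{1-(1+\rho)\sqrt\varepsilon,\,0\}^2}{\rho^2}.
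\end{equation}
In particular, if $\rho\to0$ and $\Ete(\vec u)\le\varepsilon+o(1)$ for a fixed
$\varepsilon\in[0,1)$, then
$\Etr(\vec u)\ge\bigl((1-\sqrt\varepsilon)^2+o(1)\bigr)/\rho^2\to\infty$.
\end{corollary}

In words: $R\to\infty$ makes vanishing test error available, while $\rho\to0$
makes it cost unbounded training error.

\begin{proof}
The first and third identities in \eqref{eq:three} give
$m(\vec u)=(1+1/\rho)\ip{\vec u}{\wstar}$ on $S$. By Cauchy--Schwarz,
$\ip{\vec u}{\wstar}=1+\ip{\vec u-\wstar}{\wstar}\ge1-\sqrt\varepsilon$. Hence
\[
  1+\sqrt{\Etr(\vec u)}\;\ge\;m(\vec u)\;\ge\;(1+1/\rho)(1-\sqrt\varepsilon),
\]
which rearranges to \eqref{eq:necessity}. The last claim is
\eqref{eq:necessity} with $\varepsilon+o(1)$ in place of $\varepsilon$.
\end{proof}

\section{Discussion: what the proof no longer needs}
\label{sec:discussion}

Both proofs use Cauchy--Schwarz, and both evaluate the test error along the
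direction $\vec z$. The proof in \cite{RS} has three further stages, none of
which occurs here.

First, it expands the two errors of a general predictor
$\sum_i\alpha_i\vec x_i$ in terms of $\sum_i\alpha_i$ and $\sum_i\alpha_i^2$,
in order to show that undominated predictors have equal coefficients
\cite[Lemma~3.1]{RS}. We never expand either error of a general predictor, and
the coefficients $\alpha_i$ never appear.

Second, it splits the equal-coefficient predictors into overshooting and
undershooting branches, and computes the difference of their test errors. The
bound $m(\vec u)\le1+\sqrt t$ holds whatever the signs of the residuals, so
\eqref{eq:chain} disposes of undershooting and of unequal coefficients
together.

Third, it expands the test error as a quadratic in the signed residual,
completes the square, and uses an identity for $g_{\rm int}-g_{\min}$ to reach
\eqref{eq:endpoint-form}. Here the minimizer is read off \eqref{eq:three}, and
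\eqref{eq:endpoint-form} holds because a squared norm scales quadratically.

Avoiding the coefficients also shows which feature of the design is responsible
for the frontier.

\begin{remark}[Equal row sums suffice]
The proofs of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:necessity} use
the nuisance vectors only through the relations
$\vec v_i^\top(\vec v_1+\cdots+\vec v_n)=d$ and their sum over $i$. Both
results therefore hold whenever all rows of the Gram matrix
$(\vec v_i^\top\vec v_j)_{i,j}$ have the same sum $D>0$, with $D$ replacing $d$
in the formulas. The nuisance vectors may be correlated, of unequal lengths, or
linearly dependent. In that generality the errors need not be functions of
$\sum_i\alpha_i$ and $\sum_i\alpha_i^2$.
\end{remark}

\section{Related perspectives}
\label{sec:related}

\paragraph{Benign misfitting and rescaled interpolation.}
The model and the statements of Theorem~\ref{thm:frontier},
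Corollary~\ref{cor:necessity}, and Proposition~\ref{prop:ambient} are due to
Ranade and Sahai \cite{RS}. So is the description of the frontier as a segment
of rescaled interpolators \cite[Section~3.3]{RS}, which they obtain from their
reduction to equal coefficients. The bound
$\ip{\vec u}{\wstar}\ge1-\sqrt\varepsilon$ is their lower bound on spike
calibration. Our contribution is the route to these results, chiefly
\eqref{eq:key} and \eqref{eq:chain}. For random designs, Freeman \cite{Freeman}
shows that inflating the minimum-norm interpolator can reduce test error, and
Kobak, Lomond, and Sanchez \cite{Kobak} show that the best ridge penalty can be
negative.

\paragraph{Pairs of quadratic objectives.}
Identity \eqref{eq:pythagoras} is the textbook excess-risk formula for least
squares. The shape of \eqref{eq:endpoint-form} is familiar in multiobjective
optimization. Tour\'e, Auger, Brockhoff, and Hansen
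\cite[Proposition~2]{Toure} obtain it for two convex quadratics with
proportional Hessians, a hypothesis that generally fails here. Glasmachers
\cite[Section~2.2]{Glasmachers} uses first-order conditions to obtain it
whenever the difference of the two minimizers is a generalized eigenvector of
the two Hessians. This is the closest general principle to our argument, since
\eqref{eq:key} says that $\uint$ is such an eigenvector on $S$. Neither result
is invoked in our proof.

\paragraph{Test error under a training-error constraint.}
Cheng, Duchi, and Kuditipudi \cite{Cheng} study the test cost of being
forbidden to fit noisy training data closely. Ghosh and Belkin \cite{Ghosh} use
Lagrangian duality to bound the test cost of fitting below the noise level.
Both concern random designs with label noise. In the present model the labels
are clean, and a single linear functional certifies the entire frontier.

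\appendix

\section{Leaving the span does not help when the spike direction is unknown}
\label{app:ambient}

In the unknown-orientation model of \cite[Appendix~D]{RS}, an orthogonal matrix
$\bm H$ acts on the whole problem. The training inputs become $\bm H\vec x_i$
and the spike direction becomes $\vec\theta=\bm H\vec e_1$. The test covariance
is then $\bm I+(\gamma-1)\vec\theta\vec\theta^\top$ and the true coefficient
vector is $\vec\theta/\sqrt\gamma$. Thus $\vec u\in\R^{d+1}$ has test error
\[
  \mathcal E_{\vec\theta}(\vec u)=\|\vec u\|_2^2+\varphi(\vec\theta^\top\vec u),
  \qquad
  \varphi(a):=(\gamma-1)a^2-2\sqrt\gamma\,a+1 .
\]
After a fixed change of coordinates, we may assume that the observed inputs are
$\vec x_1,\ldots,\vec x_n$.

Let $\bm P$ be the Euclidean projection onto $S$. The matrices $\bm H$
compatible with the data are those that fix every $\vec x_i$. They act as the
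identity on $S$ and as an arbitrary orthogonal map on $S^\perp$. The compatible
spike directions therefore form the sphere $\Theta$ in $\bm P\vec e_1+S^\perp$
that is centered at $\bm P\vec e_1$ and passes through $\vec e_1$. (When $n=d$,
this sphere is a pair of points.) Let $\mathcal B(\vec u)$ be the uniform
average of $\mathcal E_{\vec\theta}(\vec u)$ over $\Theta$, and let
$\mathcal M(\vec u)$ be the maximum.

\begin{proposition}[Span completeness {\cite[Appendix~D]{RS}}]
\label{prop:ambient}
For every $\vec u\in\R^{d+1}$, we have $\Etr(\vec u)=\Etr(\bm P\vec u)$ and
\[
  \mathcal M(\vec u)\;\ge\;\mathcal B(\vec u)\;\ge\;
  \Ete(\bm P\vec u)+\|\vec u-\bm P\vec u\|_2^2,
\]
with equality throughout if $\vec u\in S$. Hence Theorem~\ref{thm:frontier}
also gives the Pareto frontier over all of $\R^{d+1}$, with either $\mathcal B$
or $\mathcal M$ as the test error.
\end{proposition}

\begin{proof}
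Projection changes no training prediction, and a maximum is at least an
average. Since $\varphi$ is convex and $\Theta$ has mean $\bm P\vec e_1$,
Jensen's inequality gives
\[
  \mathcal B(\vec u)\;\ge\;\|\vec u\|_2^2+\varphi(\vec e_1^\top\bm P\vec u)
  \;=\;\Ete(\bm P\vec u)+\|\vec u-\bm P\vec u\|_2^2 .
\]
If $\vec u\in S$, then $\vec\theta^\top\vec u=\vec e_1^\top\vec u$ for all
$\vec\theta\in\Theta$, so every $\mathcal E_{\vec\theta}(\vec u)$ equals
$\Ete(\vec u)$. Thus both criteria agree with $\Ete$ on $S$, and each predictor
outside $S$ is dominated by its projection.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Cheng}
Chen Cheng, John Duchi, and Rohith Kuditipudi.
\newblock Memorize to generalize: On the necessity of interpolation in high
dimensional linear regression.
\newblock In \emph{Conference on Learning Theory}, 2022. arXiv:2202.09889.

\bibitem{Freeman}
Jake Freeman.
\newblock Shrinkage to infinity: Reducing test error by inflating the minimum
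norm interpolator in linear models, 2025. arXiv:2510.19206.

\bibitem{Ghosh}
Nikhil Ghosh and Mikhail Belkin.
\newblock A universal trade-off between the model size, test loss, and training
loss of linear predictors, 2022. arXiv:2207.11621.

\bibitem{Glasmachers}
Tobias Glasmachers.
\newblock Challenges of convex quadratic bi-objective benchmark problems, 2018.
arXiv:1810.09690.

\bibitem{Kobak}
Dmitry Kobak, Jonathan Lomond, and Benoit Sanchez.
\newblock The optimal ridge penalty for real-world high-dimensional data can be
zero or negative due to the implicit ridge regularization.
\newblock \emph{Journal of Machine Learning Research}, 21(169):1--16, 2020.

\bibitem{RS}
Gireeja Ranade and Anant Sahai.
\newblock The fourth quadrant: A stylized view of benign misfitting, 2026.
arXiv:2608.01032.

\bibitem{Toure}
Cheikh Tour\'e, Anne Auger, Dimo Brockhoff, and Nikolaus Hansen.
\newblock On bi-objective convex-quadratic problems.
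\newblock In \emph{Evolutionary Multi-Criterion Optimization}, pages 3--14.
Springer, 2019. arXiv:1812.00289.

\end{thebibliography}

\end{document}
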